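\documentclass{article}
\usepackage[margin=0.93in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sgn}{\operatorname{sgn}}
\title{Sparse JL Has Optimal Sparsity on Every Data Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse Johnson--Lindenstrauss (JL) transform embeds a vector at a cost of $s$ operations per nonzero entry, and the sparsity $s$ that it needs depends on the data. Jagadeesan (NeurIPS '19) determined this dependence for vectors with a given $\ell_\infty$-to-$\ell_2$ ratio. Results of that kind describe one construction. They leave open whether a different sparse projection, designed for the geometry of the data, could be much faster.

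We show that it cannot, up to a polynomial change in the dimension. Let $T$ be any finite set of unit vectors. Suppose that some oblivious projection with $M$ rows and $s$-sparse, roughly unit columns embeds $T$ with distortion $\epsilon$ and failure probability $\delta$. Then sparse JL, with the same $s$ and $\delta$, embeds $T$ with distortion $O(\epsilon)$ in dimension $\mathrm{poly}(M,\epsilon^{-1},\ln(|T|/\delta))$. We also give an explicit formula for the best achievable distortion, and we prove that a polynomial increase in dimension is necessary.
\end{abstract}

\section{Introduction}

Feature hashing \cite{Wei} compresses a feature vector by adding each coordinate, with a random sign, to one random bucket. It needs no dictionary, and it spends constant time per nonzero feature. When it is not accurate enough, the usual remedy is to send each feature to $s>1$ buckets, which is $s$ times slower. This paper asks how small $s$ can be for a given data set, and whether anything does better than random buckets and random signs.

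\subsection*{Sparse Random Projections}

A \emph{data set} is a finite set $T\subset\R^n$ of unit vectors, such as the normalized differences of a set of points. The distortion of a matrix $A$ on $T$ is
\[
\Delta(A,T)=\max_{x\in T}\bigl|\,\|Ax\|_2^2-1\bigr|.
\]
A random matrix \emph{$(\epsilon,\delta)$-embeds} $T$ if $\P[\Delta(A,T)>\epsilon]\le\delta$. A sparse JL matrix (Section \ref{sec:prelim}) has $s$ entries $\pm1/\sqrt s$ in random positions of each column.

\begin{theorem}[Kane and Nelson \cite{KN}]
Sparse JL $(\epsilon,\delta)$-embeds any data set $T$ with dimension $m=\Theta(\epsilon^{-2}\ln(|T|/\delta))$ and sparsity $s=\Theta(\epsilon^{-1}\ln(|T|/\delta))$.
\end{theorem}

\subsection*{Sparsity for Structured Data}

A much smaller $s$ often suffices. For vectors whose mass is spread over many coordinates, Freksen, Kamma and Larsen \cite{FKL} found the tradeoff at $s=1$, and Jagadeesan found it for general $s$. We quote one of the regimes.

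\begin{theorem}[Jagadeesan \cite{Jag}]\label{thm:jag}
Let $\epsilon,\delta$ be small, $p=\ln(1/\delta)$ and $s\le m/e$, and suppose that $\Theta(\epsilon^{-2}p)\le m\le\min(\epsilon^{-2}e^{\Theta(p)},se^{\Theta(\max(1,p/(\epsilon s)))})$. The largest $v$ such that uniform sparse JL $(\epsilon,\delta)$-embeds each unit vector with $\|x\|_\infty\le v$ has order
\[
\sqrt{\epsilon s}\,\min\left(\frac{\ln(m\epsilon/p)}{p},\sqrt{\frac{\ln(m\epsilon^2/p)}{p}}\right).
\]
\end{theorem}

For general sets, Bourgain, Dirksen and Nelson \cite{BDN} gave sufficient conditions on $m$ and $s$ in terms of a geometric parameter of $T$. Subspaces have been studied in particular depth; see \cite{CDD,Hei} for recent work.

\subsection*{Comparing with All Sparse Projections}

These results analyze a fixed distribution. Even the limitation in Theorem \ref{thm:jag} is proved in \cite{Jag} only for uniformly chosen positions. A competing projection could use unequal weights, correlated signs, or supports taken from an error-correcting code.

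Lower bounds against all sparse projections have been proved one hard instance at a time. Nelson and Nguyen treat the standard basis and the set of sparse vectors \cite{NN13}, and worst-case subspaces are treated in \cite{NN14,LL}. These bounds show that sparse JL is nearly optimal in the worst case. They do not say whether it is a good choice for any other data set. We are not aware of earlier work that compares it with all sparse projections on every input.

\subsection*{Main Results}

Call a vector \emph{regular} if it has at most $s$ nonzero entries and its norm lies in $[1/2,2]$. An \emph{$s$-sparse sketch} is a random $M\times N$ matrix $B$ in which each column is regular with probability at least $1/2$. The entries may depend on one another in any way. In particular, it is enough that each column has at most $s/4$ nonzeros in expectation, and has norm in $[1/2,2]$ with probability $3/4$.

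As in feature hashing, the $n$ features of the data come from a large universe $[N]$, and the sketch does not know which ones they are. A \emph{placement} is an $N\times n$ matrix $\Pi$ whose columns are distinct standard basis vectors with arbitrary signs. The sketch \emph{obliviously $(\epsilon,\delta)$-embeds} $T$ if $B\Pi$ $(\epsilon,\delta)$-embeds $T$ for every placement $\Pi$. The distribution of $B$ may otherwise be designed with full knowledge of $T$.

\begin{theorem}[Optimality on every data set]\label{thm:main}
Let $T\subset\R^n$ be a data set, $0<\epsilon\le1/200$ and $0<\delta\le1/10$. Suppose that some $s$-sparse sketch with $M$ rows and $N\ge n^2/\delta^2$ columns obliviously $(\epsilon,\delta)$-embeds $T$. Put
\[
K=\max\Bigl\{M,\ s,\ \bigl\lceil(64\,\epsilon^{-1}\ln(400|T|/\delta))^2\bigr\rceil\Bigr\}.
\]
Then every sparse JL distribution with sparsity $s$ and dimension $m\ge K^{152}$ $(200\epsilon,\delta)$-embeds $T$.
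\end{theorem}

Nothing is lost in sparsity or failure probability, and the dimension does not depend on $n$. We have not optimized the constants. A dense JL matrix applied afterwards restores the dimension $O(\epsilon^{-2}\ln(|T|/\delta))$. The combined map has distortion $O(\epsilon)$ and failure probability $2\delta$, and it takes time $O(s\|x\|_0)+K^{O(1)}$.

The theorem follows from a formula for the best distortion. Fix an integer $K\ge\max(s,10^6)$ and put $Q=K^{12}$. Give the features independent \emph{depths} $\Gamma_i\in\{0,\dots,s\}$ with
\[
\P[\Gamma_i\ge t]=Q^{-t}\qquad(t=0,\dots,s).
\]
Let $S(x)$ index the $\min(K,n)$ entries of $x$ that are largest in absolute value, with ties broken by index. For $\tau\in\{0,\dots,s\}^n$, let $\tau^\rho$ be $\tau$ with its $\rho$th entry raised to $s$. Define
\begin{equation}\label{eq:F}
F(x,\tau)=\max_{\rho\in S(x)}\ \frac1s\sum_{\substack{i,j\in S(x)\\ i\ne j}}|x_ix_j|\min(\tau_i^\rho,\tau_j^\rho),
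\qquad
\Lambda_{s,K}(T)=\operatorname{Median}\Bigl(\max_{x\in T}F(x,\Gamma)\Bigr).
\end{equation}
Any median may be used. This quantity involves no projection, and it can be simulated from the data alone.

\begin{theorem}[The optimal distortion]\label{thm:formula}
Let $T$ be a data set and $\Lambda=\Lambda_{s,K}(T)$.
\begin{enumerate}
\item[(a)] Let $A$ be drawn from any sparse JL distribution with sparsity $s$ and dimension $m\ge K^{152}$. Put $\epsilon_0=64\ln(400|T|)/\sqrt K$. If $3\Lambda+\epsilon_0\le1$, then
\[
\P[\Delta(A,T)\le3\Lambda+\epsilon_0]\ge0.99.
\]
\item[(b)] Let $A$ have at most $K$ rows, and let its columns be i.i.d.\ from any finitely supported symmetric distribution $\mu$. Let $\theta$ be the probability that a column is regular. If $\Lambda\ge1/K$, then
\[
\P[\Delta(A,T)\ge\Lambda/64]\ge\theta/4-0.01.
\]
\end{enumerate}
\end{theorem}

One might hope for Theorem \ref{thm:main} with $m=O(K)$, or with a polylogarithmic loss. This is false.

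\begin{proposition}[The polynomial loss is necessary]\label{prop:gap}
Let $s$ be large, $\epsilon=s^{-2}$ and $M=s^6$. There is a data set $T$ with $\ln|T|=o(s)$ for which both of the following hold.
\begin{enumerate}
\item[(a)] For every $N\ge n$, some $s$-sparse sketch with $M$ rows obliviously $(\epsilon,1/10)$-embeds $T$.
\item[(b)] Uniform sparse JL with any sparsity $s'\le s^{1.9}$ and any dimension $M\le m\le M^{13/12}$ has distortion at least $s^{0.1}\epsilon/20$ on $T$, with probability $1-o(1)$.
\end{enumerate}
\end{proposition}

In this example $K=M$, so the best exponent in Theorem \ref{thm:main} is at least $13/12$. The example also bears on the non-monotonicity in $s$ observed in \cite{Jag}; see Appendix \ref{app:gap}.

\subsection{Preliminaries}\label{sec:prelim}

We use the definition in \cite{Jag}. Under a \textbf{sparse JL distribution}, an $m\times n$ matrix has entries $A_{ri}=\eta_{ri}\sigma_{ri}/\sqrt s$. The $\sigma_{ri}$ are independent uniform signs, independent of the $0/1$ matrix $\eta$. The columns of $\eta$ are independent, each contains exactly $s$ ones, and
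\begin{equation}\label{eq:neg}
\E\,\eta_{ri}=s/m,\qquad \E\prod_{r\in W}\eta_{ri}\le(s/m)^{|W|}\quad\text{for all }W\subseteq[m].
\end{equation}
In the \textbf{uniform} distribution the support of a column is a uniform $s$-subset of $[m]$. In the \textbf{block} distribution it has one uniform element in each of $s$ equal blocks.

We write $a_i$ for the columns of $A$ and $R(x)=\|Ax\|_2^2-\|x\|_2^2$. The vector $x_S$ is $x$ with its entries outside $S$ set to zero. For a vector $\tau$ we put $\tau(V)=\sum_{i\in V}\tau_i$.

For $D\ge1$, a random vector $\tau\in[0,\infty)^n$ is \textbf{$(D,\gamma)$-spread} if
\[
\E\,D^{\tau(V)}\le1+\gamma\qquad\text{for every fixed }V\subseteq[n]\text{ with }|V|\le K.
\]
Since $D^{\tau(V)}\ge1$, conditioning on an event of probability at least $\alpha$ leaves such a vector $(D,\gamma/\alpha)$-spread.

\subsection{Proof Techniques}

Small coordinates are harmless, for the same reason that feature hashing works on flat vectors. So the error of sparse JL comes from collisions among the $K$ largest coordinates of some $x\in T$. Moment bounds for one vector cannot measure this error sharply. The vectors of $T$ may overlap in any way, and a union bound ignores the overlap.

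Instead we study the vector on which a random sparse JL matrix does worst. A fixed set of features rarely collides. If this vector has many collisions, the identities of its features must therefore be unpredictable. Our main lemma makes this precise feature by feature: every collision can be charged to one of its participants so that the vector of charges is spread. Charging a fixed participant, such as the smaller coordinate, does not work, because that feature may be common to all of $T$. We obtain the rule from convex separation and a greedy ordering. The argument is modeled on Edmonds' greedy algorithm and Frank's sandwich theorem for submodular functions (see \cite{Sch}).

We then turn charges into errors of an arbitrary sparse sketch. A feature with charge $t$ receives a column that agrees with one reference column in its $t$ largest entries. Grouping columns by their largest entries is the idea of Nelson and Nguyen \cite{NN13}. We add a pruning step that handles all depths at once. Because the charges are spread, the altered matrix is statistically close to an unaltered one, so the sketch itself must fail. This use of planting and the second moment follows the literature on spread measures \cite{FKNP,MNSZ}.

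Section \ref{sec:lemmas} states the key lemmas, which are proved in the Appendix. Section \ref{sec:proof} derives the main theorems from them. Section \ref{sec:examples} evaluates $\Lambda$ on examples.

\section{The Key Lemmas}\label{sec:lemmas}

Throughout, $K\ge\max(s,10^6)$ and $Q=K^{12}$. The first lemma says that a spread alteration of a product measure is hard to detect. Both halves of the proof use it.

\begin{lemma}[Planting]\label{lem:plant}
Let $\mu$ be a finitely supported distribution. Let $(U,\tau,P)$ be a random triple in which $U\subseteq[n]$ has size at most $K$, the vector $\tau$ is $(D,\gamma)$-spread, and $P$ is a distribution with the following properties.
\begin{itemize}
\item Its density with respect to $\mu^n$ depends only on the coordinates in $U$.
\item For every $V\subseteq[n]$, its marginal on $V$ has density at most $D^{\tau(V)}$.
\end{itemize}
Then the mixture $\E P$ is within total variation distance $\sqrt\gamma$ of $\mu^n$.
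\end{lemma}

\subsection{Collisions in Sparse JL}

The next lemma removes the small coordinates. It is a crude version of the flat-vector bounds of \cite{Wei,FKL,Jag}, in a form that allows large coordinates to be present. Its hypotheses hold for every sparse JL distribution.

\begin{lemma}[Small coordinates]\label{lem:light}
Let the columns of $A$ be independent unit vectors in $\R^m$ with mean zero and covariance $I/m$. Let $x$ be a unit vector with $|x_i|\le v$ for $i\notin S$. For $0<\epsilon\le1$,
\[
\P\bigl[R(x_S)\le1\text{ and }|R(x)-R(x_S)|>\epsilon\bigr]\le2\exp\bigl(-\min(\epsilon^2m,\ \epsilon/v)/64\bigr).
\]
\end{lemma}

Given $A$ and $S\subseteq[n]$, the \emph{cluster} of row $r$ is $C_r=\{i\in S:A_{ri}\ne0\}$. We consider only rows with $|C_r|\ge2$. Suppose that each cluster has one \emph{leader}, and call its other members \emph{followers}. The \emph{charge} of $i$ is the number of rows in which $i$ is a follower. It lies in $\{0,\dots,s\}$.

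\begin{lemma}[Charging]\label{lem:charge}
Let $A$ be drawn from a sparse JL distribution with $m\ge K^{152}$. Let $S\subseteq[n]$ be a set of size at most $K$ that depends on $A$ in an arbitrary way. Then there are an event $G$ with $\P[G]\ge1-1/K$ and a choice of leaders for each $A\in G$ with the following property. The vector $\tau$ of charges, set to zero outside $G$, is $(Q,1/K)$-spread.
\end{lemma}

\subsection{Correlations in an Arbitrary Sparse Sketch}

In any distribution of sparse columns, correlation of order $t/s$ can be forced at a cost of $K^{O(t)}$ in density.

\begin{lemma}[Alignment]\label{lem:align}
Let $\mu$ be a finitely supported distribution on $\R^K$ that gives mass $\theta$ to the regular vectors. There is a set $\mathcal G$ of regular vectors with $\mu(\mathcal G)\ge\theta-2/K$ for which the following holds. For each $z\in\mathcal G$ there are distributions $\nu_{z,1},\dots,\nu_{z,s}$ on regular vectors, with means $b_{z,1},\dots,b_{z,s}$, such that for all $t,t'\in[s]$,
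\[
\frac{d\nu_{z,t}}{d\mu}\le K^{7t},\qquad
\langle b_{z,t},z\rangle\ge\frac t{16s},\qquad
\langle b_{z,t},b_{z,t'}\rangle\ge\frac{\min(t,t')}{16s}.
\]
\end{lemma}

\section{Proof of the Main Results from the Key Lemmas}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}(a)]
Fix $A$ and $x$, put $S=S(x)$, and let $\tau$ be the charges for any choice of leaders. We claim that
\begin{equation}\label{eq:det}
|R(x_S)|\le3F(x,\tau).
\end{equation}
We may assume $|S|\ge2$. Expanding the square gives $|R(x_S)|\le\frac1s\sum_r\sum_{i\ne j\in C_r}|x_ix_j|$. Two features $i,j$ are both followers in at most $\min(\tau_i,\tau_j)$ rows. So the pairs of followers contribute at most $F(x,\tau)$. The pairs that contain a leader contribute at most
\[
\frac2s\sum_{i\in S}\tau_i|x_i|\max_{j\in S\setminus\{i\}}|x_j|.
\]
Let $i_1,i_2$ index the largest and second largest of the $|x_i|$, $i\in S$. The terms with $i\ne i_1$ total at most $F(x,\tau)$, by the choice $\rho=i_1$ in \eqref{eq:F}. The term $i=i_1$ is at most $F(x,\tau)$, by the choice $\rho=i_2$. This proves \eqref{eq:det}.

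Next let $\mathcal E$ be the event that $\max_{x\in T}|R(x_{S(x)})|>3\Lambda$. Suppose, for a contradiction, that $\P[\mathcal E]>1/200$. Let $x^*=x^*(A)$ attain the maximum, and apply Lemma \ref{lem:charge} to $S(x^*)$. Condition on $\mathcal E\cap G$, which has probability at least $1/400$. Then $\tau$ is $(Q,400/K)$-spread, and $F(x^*,\tau)>\Lambda$ by \eqref{eq:det}.

Let $P$ be the law of $\Gamma$ conditioned on $\Gamma_i\ge\tau_i$ for all $i$. Its density is $\prod_iQ^{\tau_i}\mathbf 1[\Gamma_i\ge\tau_i]$. So Lemma \ref{lem:plant} applies with $U=S(x^*)$ and $D=Q$. Since $F$ is nondecreasing in its second argument, $\max_xF(x,\Gamma)>\Lambda$ holds with probability one under $\E P$. Under the true law of $\Gamma$ it therefore has probability at least $1-20/\sqrt K>1/2$. This contradicts the definition of a median, so $\P[\mathcal E]\le1/200$.

Finally, the entries of $x$ outside $S(x)$ have absolute value at most $v=K^{-1/2}$. Also $\epsilon_0^2m\ge\epsilon_0/v=64\ln(400|T|)$. Outside $\mathcal E$ we have $R(x_{S(x)})\le3\Lambda\le1$ for all $x\in T$. Lemma \ref{lem:light} and a union bound now give
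\[
\P[\Delta(A,T)>3\Lambda+\epsilon_0]\le\frac1{200}+|T|\cdot\frac{2}{400|T|}=\frac1{100}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}(b)]
Add zero rows so that there are exactly $K$, and apply Lemma \ref{lem:align} to $\mu$. We construct a distribution of matrices that often distorts $T$ and is close to $\mu^n$.

\emph{Choosing a vector.} Draw $\Gamma$ conditioned on $\max_xF(x,\Gamma)\ge\Lambda$, an event of probability at least $1/2$. Let $x\in T$ and $\rho\in S(x)$ attain the maxima in \eqref{eq:F}, and put $\tau=\Gamma_{S(x)}$. Let $D=K^{10}$. Before conditioning,
\[
\E D^{\Gamma_i}\le1+\sum_{t\ge1}(D/Q)^t\le1+2K^{-2},
\]
so $\Gamma$ is $(D,4/K)$-spread. Hence $\tau$ is $(D,8/K)$-spread.

Let $L=\{i\in S(x)\setminus\{\rho\}:\tau_i\ge1\}$. By averaging over random partitions, we can split $L\cup\{\rho\}$ into sets $I$ and $J$ with
\[
\frac1s\sum_{i\in I,\,j\in J}|x_ix_j|\min(\tau_i^\rho,\tau_j^\rho)\ge\frac\Lambda4.
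\]

\emph{Choosing the columns.} Draw $z\sim\mu$ and set $a_\rho=\sgn(x_\rho)z$, where $\sgn0=1$. Draw the columns outside $L\cup\{\rho\}$ independently from $\mu$. If $z\notin\mathcal G$, do the same for the columns in $L$.

If $z\in\mathcal G$, first consider independent columns $a_i$, $i\in L$, with $\sgn(x_i)a_i\sim\nu_{z,\tau_i}$. Put $Y=\langle Ax_I,Ax_J\rangle$. Lemma \ref{lem:align} gives $\E[Y\mid z]\ge\Lambda/64$. All the columns involved are regular, so
\[
|Y|\le4\|x_I\|_1\|x_J\|_1\le\|x_{S(x)}\|_1^2\le K.
\]
It follows that $\P[Y\ge\Lambda/128\mid z]\ge\Lambda/(128K)\ge K^{-3}$. With $z$ held fixed, we draw the columns in $L$ from this product distribution conditioned on $Y\ge\Lambda/128$.

Last, multiply the columns in $I$ by a uniform sign $\alpha$, and those in $J$ by an independent uniform sign $\beta$. Call the result $A^{\alpha\beta}$, and let $P$ be its law given $\Gamma$.

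\emph{The distortion is large.} We have the identity
\[
\sum_{\alpha,\beta\in\{\pm1\}}\alpha\beta\bigl(\|A^{\alpha\beta}x\|_2^2-1\bigr)=8Y.
\]
If $z\in\mathcal G$, one of the four matrices therefore has distortion at least $2Y\ge\Lambda/64$. So $P[\Delta\ge\Lambda/64]\ge(\theta-2/K)/4$.

\emph{The alteration is hard to detect.} The density of $P$ depends only on the columns in $S(x)$. Consider the matrix before the signs $\alpha,\beta$ are applied. Its columns outside $L$ are i.i.d.\ with law $\mu$. Given those columns, the columns in a nonempty set $V'\subseteq L$ have joint density at most $K^3K^{7\tau(V')}\le D^{\tau(V')}$. Thus the marginal on any $V$ has density at most $D^{\tau(V)}$. Since $\mu$ is symmetric, the signs preserve this bound. Lemma \ref{lem:plant} gives
\[
\mu^n[\Delta\ge\Lambda/64]\ge\frac{\theta-2/K}4-\sqrt{8/K}\ge\frac\theta4-0.01.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
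Let $h=\lfloor1/(10\delta)\rfloor$, so that $h\ge1/(20\delta)$. Let $T'\subset\R^{hn}$ consist of $h$ copies of $T$ on disjoint sets of coordinates. The given $K$ exceeds $10^6$. Put $\Lambda=\Lambda_{s,K}(T')$.

Let $B$ be the given sketch. Form a matrix $A'$ by sampling $hn$ columns of $B$ uniformly with replacement and giving them independent random signs. Some index is repeated with probability at most $(hn)^2/(2N)\le1/200$. If none is repeated, each copy of $T$ has received a placement that is independent of $B$. Hence
\[
\P[\Delta(A',T')>\epsilon]\le h\delta+1/200\le0.105.
\]
Given $B$, the columns of $A'$ are i.i.d.\ from a finitely supported symmetric distribution. Its regular mass $\theta(B)$ satisfies $\E\theta(B)\ge1/2$. If $\Lambda>64\epsilon$, then $\Lambda\ge1/K$, and Theorem \ref{thm:formula}(b) bounds the same probability from below by $1/8-0.01=0.115$. Therefore $\Lambda\le64\epsilon$.

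Let $\delta'$ be the probability that the given sparse JL distribution has distortion above $200\epsilon$ on $T$. Placing $h$ independent draws side by side gives a sparse JL distribution on $\R^{hn}$. Apply Theorem \ref{thm:formula}(a) to this distribution and $T'$. Here $\epsilon_0\le\epsilon$, so $3\Lambda+\epsilon_0\le193\epsilon\le1$. We obtain $(1-\delta')^h\ge0.99$, and so $\delta'\le0.011/h\le\delta$.
\end{proof}

\section{Examples}\label{sec:examples}

Here $\asymp$ denotes equality up to absolute constant factors.

\subsection{Flat Vectors}

Let $T$ consist of $h$ disjoint copies of a vector with $k=v^{-2}$ entries equal to $v$, where $2\le k\le K$. As in the last proof, this represents one flat vector at failure probability about $1/h$. Put $p=\ln h$, and assume that $u=p/\ln K\ge100$. Then
\[
\Lambda_{s,K}(T)\asymp\min\left(\frac{p^2v^2}{s\ln^2K},\ \frac p{s\ln K},\ 1\right).
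\]
For the upper bound, $\E K^{\Gamma(V)}\le2$ on each support $V$. So with probability above $1/2$, every copy has total depth at most $2u$. The sum in \eqref{eq:F} is then at most $v^2\min(4u\min(k,2u+1),\ sk^2)$.

For the lower bound, put $b=\lfloor u/24\rfloor$ and $a=\min(k,b)$. In each copy, $a$ specified features all reach depth $\min(s,\lfloor b/a\rfloor)$ with probability at least $Q^{-b}\ge h^{-1/2}$. So with probability above $1/2$ this happens in some copy.

The first two terms also appear in the moment bounds of \cite{Jag}, with $\ln K$ in place of the logarithms there. Setting the first equal to $\epsilon$ gives the $\sqrt s$ law of Theorem \ref{thm:jag}.

\subsection{Common and Rare Features}

Let $2\le k<K$ and $kw^2\le1/2$ with $w>0$, and assume that $u=\ln n/\ln K\ge100$. Let $T$ consist of all vectors
\[
\sqrt{1-kw^2}\,e_0+w\sum_{i\in U}e_i,\qquad U\subseteq[n],\ |U|=k.
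\]
These model documents with one common token and $k$ rare ones. With probability above $1/2$, all depths are at most $\min(s,u)$, and $k$ rare features reach depth $\min(s,\lfloor u/24\rfloor)$. Taking $\rho=0$ for the lower bound, we get
\[
\Lambda_{s,K}(T)\asymp(kw+k^2w^2)\min(u/s,\ 1).
\]
The $\ell_\infty$-to-$\ell_2$ ratio is at least $1/\sqrt2$ for every $w$, so it does not distinguish these data sets. Their optimal sparsity is governed by the $\ell_1$ mass $kw$ of the rare features and by the size of the vocabulary.

\appendix
\begin{center}\Large\textbf{APPENDIX}\end{center}

Appendix \ref{app:gap} proves Proposition \ref{prop:gap} and discusses the scope of the results. Appendix \ref{app:tools} proves Lemmas \ref{lem:plant} and \ref{lem:light}. Appendices \ref{app:charge} and \ref{app:align} prove Lemmas \ref{lem:charge} and \ref{lem:align}.

\section{Discussion of the Main Results}\label{app:gap}

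\begin{proof}[Proof of Proposition \ref{prop:gap}]
We take $T=T_1\cup T_2$, with the two parts on disjoint coordinates. The set $T_1$ consists of $\lfloor s^5/100\rfloor$ vectors $(e_i+e_j)/\sqrt2$ with disjoint supports.

To define $T_2$, let $\kappa=\epsilon/10$ and $k=\lceil s^{0.9}\rceil$. Let $y$ be a fixed vector with $s^8$ equal nonzero entries and $\|y\|_2^2=1-\kappa$. Let $V$ be a set of $s^8$ further coordinates. Then $T_2$ consists of all $y+z$, where $z$ has $k$ equal positive entries in $V$, is zero elsewhere, and satisfies $\|z\|_2^2=\kappa$. Thus $\ln|T|=O(k\ln s)=o(s)$.

(a) Divide the $M$ rows into $s^5$ groups of size $s$. Each column independently picks a uniform group and fills it with independent entries $\pm1/\sqrt s$. The columns are i.i.d.\ and symmetric, so all placements behave alike. With probability at least $0.99$, no pair in $T_1$ shares a group, and then $T_1$ has no distortion.

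Fix $z$ and the groups. The entries $X_r$ of $Az$ are independent Rademacher sums. Their variances $\sigma_r^2$ are at most $\kappa/s$ and sum to $\kappa$. For $\lambda=s/(4\kappa)$, comparison with Gaussian moments gives
\[
\E e^{\lambda X_r^2}\le(1-2\lambda\sigma_r^2)^{-1/2}\le e^{2\lambda\sigma_r^2}.
\]
Hence $\P[\|Az\|_2^2>4\kappa]\le e^{-s/2}$. Lemma \ref{lem:light} with $v=s^{-4}$ shows that adding $y$ then changes the error by at most $\epsilon/2$, except with probability $2e^{-s^2/256}$. By a union bound, the distortion on $T_2$ is at most $3\kappa+\epsilon/2<\epsilon$ with probability $1-o(1)$.

(b) Suppose first that $s'\le s^{0.8}$. Since $|V|\ge2mk$, some $k$ columns in $V$ have their first nonzero entry in the same row and with the same sign. The corresponding $z$ satisfies $\|Az\|_2^2\ge\kappa k/s'\ge\kappa s^{0.1}$.

Condition on the columns in $V$. Direct expansion gives $\E\langle Az,Ay\rangle^2\le\|Az\|_2^2/m$ and $\E R(y)^2\le2/m$. By Chebyshev's inequality, with probability $1-o(1)$,
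\[
R(y+z)\ge\|Az\|_2^2-\kappa-2s^{-2.5}\|Az\|_2-s^{-2.5}\ge\|Az\|_2^2/2\ge s^{0.1}\epsilon/20.
\]

Now suppose that $s^{0.8}<s'\le s^{1.9}$. Then $s'^2/m=o(1)$, so two columns share exactly one row with probability $(1-o(1))s'^2/m\ge s^{-4.9}/2$. The pairs in $T_1$ are independent, so with probability $1-o(1)$ this happens for one of them. That vector has distortion $1/s'\ge s^{0.1}\epsilon$.
\end{proof}

\paragraph{Monotonicity in $s$.} The experiments in \cite{Jag} show that raising $s$ occasionally hurts, and that paper asks when this happens. The set $T_1$ shows that at a fixed dimension the effect can be unbounded. With $m=s^6$ and probability $1-o(1)$, sparsity $1$ gives no distortion on $T_1$, while sparsity $s$ gives distortion at least $1/s$.

A polynomial increase in dimension removes the effect on every data set, up to a constant factor in distortion. Indeed, uniform or block sparse JL with sparsity $s'\le s$ is an $s$-sparse sketch, so Theorem \ref{thm:main} applies to it. For the same reason, the uniform and block distributions are equivalent on every data set, up to these losses.

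\paragraph{What remains open.} The best exponent in Theorem \ref{thm:main} lies between $13/12$ and $152$. Our results do not identify the optimal sparsity at dimension exactly $\Theta(\epsilon^{-2}\ln|T|)$. They cover subspaces and finite unions of subspaces through standard nets, but we do not know whether $\ln|T|$ can be replaced by the squared Gaussian width of $T$ in general.

\section{Proofs of Lemma \ref{lem:plant} and Lemma \ref{lem:light}}\label{app:tools}

\begin{proof}[Proof of Lemma \ref{lem:plant}]
Let $\ell$ be the density of $P$, and let $(U',\ell')$ be an independent copy of $(U,\ell)$. Since $\ell'$ depends only on the coordinates in $U'$, we may replace $\ell$ by its marginal on $U'$ in the integral $\int\ell\ell'\,d\mu^n$. The integral is therefore at most $D^{\tau(U')}$. As $U'$ is independent of $\tau$ and has size at most $K$,
\[
\int(\E\ell)^2\,d\mu^n\le\E D^{\tau(U')}\le1+\gamma.
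\]
By Cauchy--Schwarz, $\int|\E\ell-1|\,d\mu^n\le\sqrt\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:light}]
We use Freedman's inequality \cite{Fre}. Suppose that a martingale starts at zero, has increments bounded by $b$, and has conditional variances with sum at most $\sigma^2$. Then its absolute value ever reaches $\epsilon$ with probability at most $2\exp(-\epsilon^2/(2\sigma^2+2b\epsilon))$.

Fix the columns in $S$, and assume that $R(x_S)\le1$. Add the other coordinates one at a time. If $y$ is the current vector, adding $x_je_j$ changes $R(y)$ by $2x_j\langle Ay,a_j\rangle$. So $R(y)-R(x_S)$ is a martingale. Stop it when its absolute value first exceeds $\epsilon$.

Before that time, $\|Ay\|_2^2\le1+R(x_S)+\epsilon\le4$. Each increment is then at most $4v$ in absolute value and has conditional variance at most $16x_j^2/m$. Apply the inequality with $b=4v$ and $\sigma^2=16/m$.
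\end{proof}

\section{Proof of Lemma \ref{lem:charge}}\label{app:charge}

Put $H=Q^4=K^{48}$, so that $m\ge H^3K^8$. Let $\Omega$ be the finite set of matrices that have positive probability. All random objects below are functions on $\Omega$.

\subsection{Collisions in a Fixed Set}

For $U\subseteq[n]$, define the number of collisions
\[
\col(U)=\sum_{r=1}^m\max\bigl(0,\ |\{i\in U:A_{ri}\ne0\}|-1\bigr).
\]
If $U$ is fixed and $|U|\le K$, then for every integer $c\ge1$,
\begin{equation}\label{eq:col}
\P[\col(U)\ge c]\le e\,(K^4/m)^c.
\end{equation}
To see this, reveal the columns in $U$ one at a time. Column $i$ adds $\sum_{r\in W}\eta_{ri}$ collisions, where $W$ is the set of at most $Ks$ rows already occupied. Let $\lambda=m/K^4\ge1$. By \eqref{eq:neg}, given the earlier columns,
\[
\E\lambda^{\sum_{r\in W}\eta_{ri}}=\E\prod_{r\in W}\bigl(1+(\lambda-1)\eta_{ri}\bigr)\le\exp(\lambda Ks^2/m).
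\]
Thus $\E\lambda^{\col(U)}\le\exp(\lambda K^2s^2/m)\le e$, and Markov's inequality gives \eqref{eq:col}.

\subsection{Charging against Given Weights}

Let $\mathcal C$ be the set of pairs $(u,g)$ such that $u:\Omega\to[0,\infty)^n$ is $(H,1/K)$-spread and $g:\Omega\to[0,1]$ satisfies $\E g\le6K^{-3}$. This set is compact. It is also convex, because $H^{u(V)}$ is a convex function of $u$.

\begin{lemma}\label{lem:weights}
For every $w:\Omega\to[0,\infty)^n$ there are $(u,g)\in\mathcal C$ and a choice of leaders, with charges $f$, such that at every point of $\Omega$,
\[
\langle w,f\rangle\le\langle w,u+sg\mathbf 1\rangle.
\]
\end{lemma}

\begin{proof}
In each cluster, let the leader be a member of largest weight. For $t>0$, put $S_t=\{i\in S:w_i\ge t\}$. Let $U_t$ consist of the members of $S_t$ that share a row with another member of $S_t$. A cluster that meets $S_t$ has its leader in $S_t$. Also, a row with $j\ge2$ members of $S_t$ contributes $j-1\ge j/2$ collisions. Therefore
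\begin{equation}\label{eq:level}
f(S_t)=\col(S_t)=\col(U_t),\qquad|U_t|\le2\col(U_t).
\end{equation}
The sets $U_t$ are nested. List the members of their union as $i_1,i_2,\dots$, in an order that makes each $U_t$ an initial segment. Pad the list to length $K$ with a dummy symbol.

The list is a random sequence. Let $\pi_l$ be the conditional probability of the observed value of $i_l$, given the observed values of $i_1,\dots,i_{l-1}$. For each feature in the list, set
\[
u_{i_l}=\max\bigl(0,\ \log_H(1/\pi_l)-1\bigr).
\]
Set $u_i=0$ for all other features.

\emph{The vector $u$ is spread.} Fix $V$ with $|V|\le K$. Then $H^{u(V)}=\prod_{l=1}^KZ_l$, where $Z_l=\max(1,1/(H\pi_l))$ if $i_l\in V$, and $Z_l=1$ otherwise. Given $i_1,\dots,i_{l-1}$, each element of $V$ contributes at most $1/H$ to the expectation of $Z_l-1$. Hence
\[
\E H^{u(V)}\le(1+K/H)^K\le1+1/K.
\]

\emph{The exceptional event.} Let $g$ be the indicator of the following event: some initial segment $i_1,\dots,i_l$ of features has
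\[
c:=\col(\{i_1,\dots,i_l\})\ge1\qquad\text{and}\qquad\pi_1\cdots\pi_l>H^{-3c}.
\]
The product $\pi_1\cdots\pi_l$ is the probability of the observed segment. For fixed $l$ and $c$, at most $H^{3c}$ sequences of length $l$ have probability above $H^{-3c}$. They form a deterministic family, so \eqref{eq:col} applies to each of them. Thus
\[
\E g\le K\sum_{c\ge1}e\,(H^3K^4/m)^c\le6K^{-3},
\]
and $(u,g)\in\mathcal C$.

\emph{The inequality.} If $g=1$, it holds because $f_i\le s$ for all $i$. Suppose that $g=0$. If $U_t$ is nonempty, with $l$ members and $c$ collisions, then \eqref{eq:level} gives
\[
u(S_t)\ge u(U_t)\ge\log_H\frac1{\pi_1\cdots\pi_l}-l\ge3c-2c=f(S_t).
\]
If $U_t$ is empty, then $f(S_t)=0$. Integrating over $t>0$ gives $\langle w,u\rangle\ge\langle w,f\rangle$.
\end{proof}

\subsection{Removing the Weights}

\begin{proof}[Proof of Lemma \ref{lem:charge}]
A \emph{fractional choice of leaders} assigns, at each point of $\Omega$, a probability vector $(\lambda_{ri})_{i\in C_r}$ to each cluster. Its charges are
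\[
f_i=\sum_{r:\ i\in C_r,\ |C_r|\ge2}(1-\lambda_{ri}).
\]
These functions $f$ form a compact convex set $\mathcal F$. So
\[
\mathcal W=\{u+sg\mathbf 1-f:\ (u,g)\in\mathcal C,\ f\in\mathcal F\}\subset\R^{\Omega\times[n]}
\]
is compact and convex. If $\mathcal W$ missed the nonnegative orthant, strict separation would give $w\ge0$ whose inner product with every element of $\mathcal W$ is negative. Lemma \ref{lem:weights} rules this out. Hence there are $(u,g)\in\mathcal C$ and $f\in\mathcal F$ with
\[
f_i\le u_i+sg\qquad\text{for all }i,\text{ at every point of }\Omega.
\]

Let $G=\{g\le1/(4s)\}$. By Markov's inequality, $\P[G^c]\le24s/K^3\le1/K$. On $G$, let the leader of $C_r$ be a member with the largest $\lambda_{ri}$. Every follower then has $\lambda_{ri}\le1/2$, so the resulting charges satisfy
\[
\tau_i\le2f_i\le2u_i+1/2.
\]
Since $\tau_i$ is a nonnegative integer, this implies $\tau_i\le4u_i$. Therefore $\E Q^{\tau(V)}\le\E H^{u(V)}\le1+1/K$ whenever $|V|\le K$.
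\end{proof}

\section{Proof of Lemma \ref{lem:align}}\label{app:align}

\begin{proof}
Order the entries of a regular vector by decreasing absolute value, with ties broken by index. For $t\le s$, its \emph{$t$-signature} lists the positions of the first $t$ entries, together with their values rounded toward zero to multiples of $1/K$. There are at most $(K(4K+1))^t\le K^{3t}$ signatures.

The first $t$ entries of a regular vector have norm at least $\frac12\sqrt{t/s}$. After rounding they have norm at least $\frac12\sqrt{t/s}-\sqrt t/K\ge\frac14\sqrt{t/s}$. Let $b$ be a convex combination of regular vectors with the same $t$-signature. In each listed position, $b$ is at least as large in absolute value as the rounded entry. Hence
\begin{equation}\label{eq:norm}
\|b\|_2^2\ge\frac t{16s}.
\end{equation}

Let $\mathcal G_0$ be the set of regular vectors in the support of $\mu$. For $t=1,\dots,s$, partition $\mathcal G_{t-1}$ into cells according to the $t$-signature. We obtain $\mathcal G_t$ by two deletions.

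First, delete every cell of measure less than $K^{-3t-2}$. This removes measure at most $K^{-2}$.

Second, for each remaining cell $C$, consider the distributions $\nu$ with $\nu\le K^2\mu(\cdot\mid C)$. Their means form a compact convex set. Let $b_C$ be its point of smallest norm, and let $\nu_C$ be one of these distributions with mean $b_C$. Every point $b$ of the set satisfies $\langle b_C,b\rangle\ge\|b_C\|_2^2$. Consequently
\[
C^-=\{a\in C:\langle b_C,a\rangle<\|b_C\|_2^2\}
\]
has $\mu(C^-\mid C)<K^{-2}$. Otherwise $\mu(\cdot\mid C^-)$ would be an allowed distribution whose mean violates this inequality. Delete all the sets $C^-$, which again removes measure at most $K^{-2}$.

Put $\mathcal G=\mathcal G_s$. Then $\mu(\mathcal G)\ge\theta-2s/K^2\ge\theta-2/K$. For $z\in\mathcal G$, let $C_t$ be the cell that contains $z$ at stage $t$, and put $\nu_{z,t}=\nu_{C_t}$. Its density with respect to $\mu$ is at most $K^2K^{3t+2}\le K^{7t}$.

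By \eqref{eq:norm}, every $a\in C_t\setminus C_t^-$ satisfies
\[
\langle b_{z,t},a\rangle\ge\|b_{z,t}\|_2^2\ge\frac t{16s}.
\]
This applies to $a=z$. If $t<t'$, it also applies to every $a\in C_{t'}$, and averaging over $\nu_{z,t'}$ gives the bound on $\langle b_{z,t},b_{z,t'}\rangle$. The case $t=t'$ is \eqref{eq:norm}.
\end{proof}

\end{document}
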